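# Convex Latent-Tree Causal Discovery via Ordered Branch Points: Exact Recovery without a Tree-Metric Premise

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable methods for latent causal discovery optimize nonconvex losses whose minimizers need not describe the true graph. For linear latent-tree models, a recent theorem recovers the graph from a zero of the triplet branch-point (TBP) loss, provided that this zero is a tree metric of the right form. We show that this proviso is automatic when the number of latent nodes is exactly right, and can fail for every tree when it is too large. We then remove both the proviso and the nonconvexity. For each number $p$ of observed variables we construct one linear program, with $O(p^2)$ variables and a data-independent cost, whose unique population solution is the true tree with all its latent distances. Neither the topology nor the number of latent variables is supplied. An entrywise input error $\delta$ moves the solution by at most $6\delta$, whatever the size of the tree. A smooth convex version lets gradient descent recover the tree from every initialization. Combined with a three-terminal root test, this recovers the directed graph, also from finite samples.

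## 1 Introduction

Many systems are driven by unobserved variables that form a hierarchy. Latent trees are the simplest model of such a hierarchy, and combinatorial algorithms reconstruct them from pairwise distances (Buneman, 1971; Choi et al., 2011). Continuous formulations are attractive because they can be optimized together with other differentiable models, but their guarantees have been much weaker.

Anonymous (2027) proposes such a formulation for latent-tree structural causal models (LT-SCMs). It adds latent nodes to the observed distance matrix and asks every triplet to have a branch point. Theorem 5.4 of that paper states that a zero-loss completion of the population distances gives the true skeleton, under two further hypotheses: the completion is a tree metric, and its tree has the leaves, degrees and positive lengths required by the model. An independence criterion then locates the root. The objective enforces neither hypothesis. The theorem also leaves open whether an algorithm reaches zero loss, and what happens when distances are estimated.

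We close these gaps by giving each latent node a fixed role. We order the observed variables and let the $j$-th latent node represent the point where variable $j$ joins the subtree spanned by its predecessors. This role is expressed by linear equations that are the same for every topology, so no search over branch-point assignments remains. Our contributions are as follows.

**The exact scope of the TBP loss.** Zero loss forces the true tree if and only if the latent budget equals the true latent count. At the default budget, a global minimizer can decode to a wrong tree (Theorem 4.1).

**An exact and stable convex formulation.** One polyhedral cone and one linear cost recover every latent tree on $p$ observed variables. The solution obeys a dimension-free error bound, and long distances may be left unspecified (Theorems 5.1 and 5.2).

**Directed recovery with global convergence.** The extra hypotheses of the earlier theorem become conclusions. Recovery holds for gradient descent from any starting point and for sampled data (Theorems 5.3 and 5.5).

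## 2 Related Work

**Orientation with latent variables.** Independence of linear combinations orients latent edges in the Triad and GIN methods (Cai et al., 2019; Xie et al., 2024). Anonymous (2027) derives from this idea the three-terminal independence (TTI) characterization of the root. Our orientation step is a minor extension of TTI. Our main results concern the optimization problem for the skeleton; identifiability of the model is already known.

**Tree reconstruction and tree geometry.** Inserting taxa one at a time is classical (Waterman et al., 1977), and our latent nodes are the insertion points of that procedure. They are gates in the sense of Dress & Scharlau (1987). Our stability proof draws on tight extensions (Dress, 1984), whose stability was studied by Lang et al. (2013). Reconstruction from short or selected distances appears in Erdős et al. (1999) and Dress et al. (2012), and spanning-tree insertion orders in Zhang et al. (2019). Measuring robustness against the shortest edge follows Atteson (1999).

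**Continuous and convex formulations.** Differentiable objectives have been proposed for latent hierarchies (Prashant et al., 2025), balanced minimum evolution (Penn et al., 2023) and Gromov hyperbolicity (Houedry et al., 2025). All are nonconvex. Penn et al. also use a leaf order, but must search over orders, whereas any single order suffices here. Balanced minimum evolution has recent semidefinite (Skums, 2026) and integer (Chindelevitch et al., 2026) programming approaches. Exact convex programs are known when the tree is given (Karzanov, 1998; Saunderson et al., 2011). We know of no earlier polynomial-size convex program proved to return an arbitrary unknown latent tree, and of no earlier guarantee that gradient descent finds it from every initialization.

## 3 Latent Tree Structural Causal Model

**Tree structure.** Let $T$ be a finite tree with observed vertices $O=\{1,\dots,p\}$, where $p\ge3$. Its other $k$ vertices are latent and have degree at least three. We write $[x,y]$ for the path between $x$ and $y$, and $t(x,y,z)$ for the median of three vertices. The *branches* at $x$ are the components of $T\setminus\{x\}$. Each branch contains a leaf, hence an observed vertex.

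**Structural equations.** Edges point away from a root $r$. We have $X_r=\varepsilon_r$ and
$$X_v=b_vX_{\mathrm{pa}(v)}+\varepsilon_v,\qquad b_v\neq0,\quad v\ne r.$$
The noises are independent with finite positive variances, and $\varepsilon_v$ is non-Gaussian for $v\neq r$. This includes the model of Anonymous (2027), in which $O$ is the leaf set, $r$ is latent and $\varepsilon_r$ is also non-Gaussian.

**Information distance.** Let $\rho_{xy}$ denote correlation and put $d^\star_{xy}=-\log|\rho_{xy}|$. Suppose $w$ is interior to $[x,y]$. Then one endpoint, say $y$, descends from $w$, so $X_y$ is a multiple of $X_w$ plus a term independent of $(X_x,X_w)$. This gives the standard identity $\rho_{xy}=\rho_{xw}\rho_{wy}$. Thus $d^\star$ is a path metric on $T$ with finite positive edge lengths. Throughout, $\ell>0$ is a lower bound on these lengths.

All distance matrices are symmetric with zero diagonal. We treat them as vectors indexed by unordered pairs, so $\|\cdot\|_\infty$ is the largest absolute entry.

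## 4 Branch-Point Geometry for Latent Trees

This section first determines when the TBP condition forces a tree, and then introduces the labeling behind our convex program. All proofs are in Appendix A.

### 4.1 When the TBP Condition Forces a Tree

A nonnegative matrix $d$ satisfies the *TBP condition* if any three distinct nodes have a *branch point*: a node $m$ with $d_{ab}=d_{am}+d_{mb}$ for each pair $a,b$ among the three. Equivalently, the TBP loss vanishes for some assignment. A *TBP completion with budget $q$* is such a matrix on $O$ and $q$ further nodes that agrees with $d^\star$ on $O$.

**Theorem 4.1 (Rigidity at the true budget only).** *Suppose $O$ is the leaf set of $T$.*

*(i) Every TBP completion has $q\ge k$. If $q=k$, it equals $d^\star$ up to relabeling of latent nodes.*

*(ii) For every $q>k$, some TBP completion is not a tree metric.*

*(iii) There is a tree with ten leaves for which, at the default budget $q=p-2$, the full objective of Anonymous (2027) has a zero with the following property. No minimum spanning tree of it reduces to $T$ when latent nodes of degree one or two are collapsed.*

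At the default budget, the tree-metric premise is therefore redundant exactly when $k=p-2$, that is, when every latent vertex has degree three. For other trees a different objective is needed.

### 4.2 Ordered Branch Points

A convex objective must treat latent nodes asymmetrically. Otherwise, averaging a minimizer over their permutations gives a minimizer in which all latent nodes have the same distances to $O$, which is wrong when $k\ge2$. We break the symmetry using the order of $O$.

**Definition 4.2 (Gates and ordered completion).** For $3\le j\le p$, the *gate* $x_j$ is the vertex nearest to $j$ in the subtree spanned by $1,\dots,j-1$. Introduce *slots* $L=\{m_3,\dots,m_p\}$ and put $V=O\cup L$. Let $\phi(o)=o$ for $o\in O$ and $\phi(m_j)=x_j$. The *ordered completion* is the matrix $d^\circ_{ab}=d^\star_{\phi(a)\phi(b)}$ on $V$.

For a quartet with cherries $\{1,3\}$ and $\{2,4\}$, the gates $x_3,x_4$ are the two latent vertices. For a star, all gates equal the center.

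**Lemma 4.3 (Gates cover the tree).** *Every latent vertex is a gate. The gate $x_j$ lies on $[j,v]$ for all $v<j$, and*
$$d^\star_{jx_j}=\min_{u<w<j}\tfrac12\big(d^\star_{ju}+d^\star_{jw}-d^\star_{uw}\big).\tag{1}$$

The *readout* of a matrix $d$ on $V$ merges nodes at distance less than $\ell/2$, keeps one node from each class (an observed one when available), and returns a minimum spanning tree.

**Lemma 4.4 (Readout).** *If $\|d-d^\circ\|_\infty<\ell/2$, the readout of $d$ is $T$, up to relabeling of latent vertices.*

## 5 Convex Latent-Tree Causal Discovery

We now characterize $d^\circ$ by a program that does not refer to $T$.

### 5.1 The Convex Objective

For a real matrix $d$ on $V$, a slot $m$, and distinct $a,b\in V\setminus\{m\}$, define the *slack*
$$s_m(a,b)=d_{am}+d_{mb}-d_{ab}.$$
The TBP residual is a sum of squares of such terms. The data enter through nonempty closed intervals $I_{uv}$, one for each observed pair. With $\omega=1/(12p^2)$, our program is
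$$
\begin{aligned}
\min_d\quad&\Phi(d)=-\sum_{j=3}^p d_{jm_j}+\omega\sum_{\{a,b\}\subset V}d_{ab}\\
\text{s.t.}\quad&s_m(a,b)\ge0&&\text{for all }m,a,b,\\
&s_{m_j}(j,v)=0&&\text{for all }j\ge3\text{ and }v<j,\\
&d_{uv}\in I_{uv}&&\text{for all }u<v\text{ in }O.
\end{aligned}\tag{2}
$$
The equalities place $m_j$ between $j$ and each predecessor. The first term of $\Phi$ pushes $m_j$ as far from $j$ as possible, and the second pulls the remaining distances tight. There are $O(p^2)$ variables and $O(p^3)$ constraints, with no four-point condition among them.

The program is *anchored at $\widehat D$* if $I_{uv}=\{\widehat D_{uv}\}$ for all pairs. A feasible point is *$\gamma$-optimal* if its cost is within $\gamma$ of the minimum.

**Theorem 5.1 (Global error bound).** *Anchor (2) at any $\widehat D$ with $|\widehat D_{uv}-d^\star_{uv}|\le\delta$ for all $u,v\in O$. Then a minimizer exists, and every $\gamma$-optimal $d$ satisfies*
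$$\|d-d^\circ\|_\infty\le6\delta+13p^2\gamma.$$

The input need not be a metric. The constant 6 does not depend on the size, depth, degrees or edge lengths of $T$.

Long information distances are hard to estimate. The next result allows them to be omitted by taking $I_{uv}=\mathbb R$.

**Theorem 5.2 (Incomplete distances).** *Suppose $d^\star_{uv}\in I_{uv}$ for all observed pairs. Suppose also that each $j\ge3$ has distinct predecessors $u_j,w_j$ such that $x_j\in[u_j,w_j]$ and the three intervals on $\{j,u_j,w_j\}$ have length at most $\delta$. Then (2) has a minimizer, and every $\gamma$-optimal $d$ satisfies*
$$\|d-d^\circ\|_\infty\le18p^3\delta+12p^2\gamma.$$

**Differentiable loss.** Penalizing the constraints gives an unconstrained, convex, continuously differentiable function:
$$F_\lambda(d)=\Phi(d)+\lambda\Big[\sum_{m,\{a,b\}}\min\{s_m(a,b),0\}^2+\sum_{j\ge3}\sum_{v<j}s_{m_j}(j,v)^2+\sum_{u<v}\operatorname{dist}(d_{uv},I_{uv})^2\Big].\tag{3}$$

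**Theorem 5.3 (Global convergence).** *Let $z$ minimize (2), let $\gamma>0$, and put $\lambda=(28p)^2/\gamma$. Run gradient descent on $F_\lambda$ with step size $1/(72p\lambda)$ from any $d^{(0)}$. After $N\ge72p\lambda\|d^{(0)}-z\|_2^2/\gamma$ steps, the iterate is within $\gamma$, entrywise, of a $\gamma$-optimal point of (2).*

### 5.2 Identification of the Root

Let $Y_v$ be $X_v$ standardized to mean zero and variance one. For $a,b,c\in O$, with repetitions allowed, set $Z=\rho_{bc}Y_a-\rho_{ac}Y_b$. Let $\psi$ be the feature map of the kernel $e^{-(s-s')^2/2}$, and define
$$H(a,b;c)=\big\|\mathbb E[\psi(Z)\otimes\psi(Y_c)]-\mathbb E\psi(Z)\otimes\mathbb E\psi(Y_c)\big\|.$$
This is the square root of HSIC. It vanishes exactly when $Z$ and $Y_c$ are independent, because Gaussian kernel mean embeddings distinguish probability measures on $\mathbb R^2$ (Sriperumbudur et al., 2010). The *root score* of a vertex $x$ is
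$$S(x)=\max\{H(a,b;c):t(a,b,c)=x\}.$$

**Lemma 5.4 (Root characterization).** *$S(x)=0$ if and only if $x=r$.*

This is the TTI criterion of Anonymous (2027, Theorem 5.3), with repeated terminals added to cover observed vertices. We write $\kappa=\min_{x\ne r}S(x)>0$.

### 5.3 Learning the Directed Tree

The procedure minimizes (2) or (3), applies the readout, and orients all edges away from the vertex of smallest score. Let $\rho_{\min}=\min_{u,v\in O}|\rho_{uv}|$. Let $\theta$ be the largest number such that the observed pairs with $|\rho_{uv}|\ge\theta$ connect $O$.

**Theorem 5.5 (Recovery of the latent-tree causal structure by convex minimization).** *Consider any model of Section 3.*

*(a) **Population recovery.** For every order of $O$, program (2) anchored at the population distances has exactly one minimizer. After nodes at distance zero are identified, this minimizer is the path metric of $T$ on all its vertices. The unique zero of $S$ is the root, so the directed graph is recovered up to relabeling of latent variables.*

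*(b) **Robustness and optimization.** If the anchor has entrywise error $\delta<\ell/12$, the readout of every minimizer $z$ is $T$. If $\delta\le\ell/24$, gradient descent on (3) with $\gamma=\ell/(60p^2)$ has readout $T$ after $O(p^7\ell^{-2}\|d^{(0)}-z\|_2^2)$ steps, from every $d^{(0)}$.*

*(c) **Finite samples.** Suppose $\mathbb EY_u^4\le K$ for $u\in O$, and take $\ell\le1$ and $\beta\in(0,1)$. There is a universal constant $C$ such that the procedure, with the estimates of Appendix A.7, returns the directed graph with probability at least $1-\beta$ from*
$$n\ge CK\big(\kappa^{-2}+\ell^{-2}M\big)\log(p/\beta)$$
*independent samples. Here $M=\rho_{\min}^{-2}$ for the anchored program. With confidence intervals and a spanning-tree order of $O$, one may take $M=p^6\theta^{-4}$.*

**On the earlier hypotheses.** In (a), the merged solution is a tree metric, has zero TBP loss, has positive edge lengths, and has latent degrees at least three. Anonymous (2027, Theorem 5.4) assumes these properties of a completion; here they follow from optimality. When $O$ is the leaf set, any three distinct nodes of $d^\circ$ have a slot as branch point. The linear program then also produces a global minimizer of the earlier nonconvex population objective.

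**On the error tolerance.** For $p\ge4$, no method tolerates error $\ell/4$. To see this, take two adjacent latent vertices, each carrying at least two leaves, with all edges of length $\ell$. The observed distances are $2\ell$ and $3\ell$. A star with edges of length $5\ell/4$ has all observed distances equal to $5\ell/2$, so the average of the two matrices is within $\ell/4$ of both. The tolerance $\ell/12$ is therefore optimal up to a factor of three.

**On deep trees.** The correlation $\rho_{\min}$ can be exponentially small in $p$. In contrast, $\theta\ge e^{-\ell_{\max}(2\log_2p+1)}$, where $\ell_{\max}$ is the longest edge length (Appendix A.7). For fixed $\ell$, $\ell_{\max}$ and $K$, the interval program thus recovers every skeleton from polynomially many samples.

## 6 Discussion and Conclusion

Latent-tree completion becomes a linear program once each latent node is tied to the insertion of one observed variable. Its solution is exact at the population level and stable under perturbation, and gradient descent on a convex penalty approximates it from any start.

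Our results are theoretical, and we report no experiments. Combinatorial algorithms remain faster, and we do not claim to improve their sample complexity. The iteration bound is a polynomial of high degree that we have not optimized. With noisy data the readout needs a lower bound on edge lengths, and root selection remains a second stage. It is open whether a program of this form can reach the tolerance $\ell/4$.

## References

Anonymous. Differentiable latent-tree causal discovery via triplet branch-point objectives and three-terminal root identification. Under review at ICLR, 2027.

K. Atteson. The performance of neighbor-joining methods of phylogenetic reconstruction. *Algorithmica*, 25, 1999.

P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, 1971.

R. Cai, F. Xie, C. Glymour, Z. Hao, and K. Zhang. Triad constraints for learning causal structure of latent variables. *NeurIPS*, 2019.

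L. Chindelevitch, M. Penn, and S. Bhatt. A compact weight-space integer programming formulation for balanced minimum evolution. arXiv:2610.23947, 2026.

M. J. Choi, V. Y. F. Tan, A. Anandkumar, and A. S. Willsky. Learning latent tree graphical models. *JMLR*, 12, 2011.

A. Dress. Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups. *Advances in Mathematics*, 53, 1984.

A. Dress, K. T. Huber, and M. Steel. 'Lassoing' a phylogenetic tree I: Basic properties, shellings, and covers. *Journal of Mathematical Biology*, 65, 2012.

A. Dress and R. Scharlau. Gated sets in metric spaces. *Aequationes Mathematicae*, 34, 1987.

P. L. Erdős, M. Steel, L. Székely, and T. Warnow. A few logs suffice to build (almost) all trees (I). *Random Structures & Algorithms*, 14, 1999.

P. Houedry, N. Courty, F. Martin-Baillon, L. Chapel, and T. Vayer. Bridging arbitrary and tree metrics via differentiable Gromov hyperbolicity. *NeurIPS*, 2025.

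A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

A. V. Karzanov. Minimum 0-extensions of graph metrics. *European Journal of Combinatorics*, 19, 1998.

U. Lang, M. Pavón, and R. Züst. Metric stability of trees and tight spans. arXiv:1303.6826, 2013.

G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19, 2019.

M. J. Penn, N. Scheidwasser, J. Penn, C. A. Donnelly, D. A. Duchêne, and S. Bhatt. Leaping through tree space: Continuous phylogenetic inference for rooted and unrooted trees. arXiv:2306.05739, 2023.

P. Prashant, I. Ng, K. Zhang, and B. Huang. Differentiable causal discovery for latent hierarchical causal models. *ICLR*, 2025.

J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky. Tree-structured statistical modeling via convex optimization. *IEEE CDC*, 2011.

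P. Skums. Phylogenetic inference under the balanced minimum evolution criterion via semidefinite programming. arXiv:2604.12164, 2026.

B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *JMLR*, 11, 2010.

M. S. Waterman, T. F. Smith, M. Singh, and W. A. Beyer. Additive evolutionary trees. *Journal of Theoretical Biology*, 64, 1977.

F. Xie, B. Huang, Z. Chen, R. Cai, C. Glymour, Z. Geng, and K. Zhang. Generalized independent noise condition for estimating causal structure with latent variables. *JMLR*, 25, 2024.

Q. Zhang, S. Rao, and T. Warnow. Constrained incremental tree building: New absolute fast converging phylogeny estimation methods with improved scalability and accuracy. *Algorithms for Molecular Biology*, 14, 2019.

## A Proofs

### A.1 Proof of Theorem 4.1

**(i)** If $m$ is a branch point of $a,b,c$, then $d_{ab}+d_{bc}-d_{ac}=2d_{bm}\ge0$. So $d$ satisfies the triangle inequality.

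View $T$ as a metric space whose edges are segments. By the usual argument for injectivity of trees, the identity on $O$ extends to a nonexpansive map $f$ from all nodes into $T$. Indeed, to place a new node $m$, consider the closed balls of radius $d_{am}$ about $f(a)$, for the nodes $a$ already placed. They meet pairwise by the triangle inequality. Finitely many pairwise intersecting subtrees have a common point, which we take as $f(m)$.

Suppose $f$ preserves the three distances among $a,b,c$, and let $m$ be a branch point of this triplet. Then
$$d_{ab}\le d^\star_{f(a)f(m)}+d^\star_{f(m)f(b)}\le d_{am}+d_{mb}=d_{ab},$$
and likewise for the other two pairs. Hence $f(m)=t(f(a),f(b),f(c))$, and $f$ preserves the distances from $m$ to $a,b,c$.

Each latent vertex $x$ is the median of three leaves, so it has a preimage, necessarily outside $O$. Thus $q\ge k$. If $q=k$, then $f$ is a bijection onto the vertices of $T$. Any leaf belongs to a leaf triplet with median $x$, whose branch point must be $f^{-1}(x)$. So all leaf–latent distances are preserved.

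Finally, for distinct latent $x,y$, choose leaves $v,w$ in two branches at $y$ that avoid $x$. The distances in the triplet $(f^{-1}(x),v,w)$ are preserved, so its branch point is $f^{-1}(y)$. The distance between $f^{-1}(x)$ and $f^{-1}(y)$ is therefore preserved too.

**(ii)** Attaching a pendant node by an edge of nonnegative length preserves TBP. For a triplet containing the new node, replace that node by its neighbor and use the resulting branch point. If the neighbor is already in the triplet, use the neighbor itself.

Take a latent vertex $x$ with neighbors $y,y'$ at distances $a,b$. Add a node joined to $y$ with length $b$ and to $y'$ with length $a$, and use shortest-path distances. Distances in $T$ are unchanged. The new four-cycle satisfies TBP, with the middle corner of any three as branch point. The whole graph arises from this cycle by pendant attachments, so it satisfies TBP as well. On the cycle, the three four-point sums are $2a$, $2b$ and $2a+2b$. The two largest differ, so the metric is not a tree metric. Further pendant nodes give every larger $q$.

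**(iii)** Let $T$ have unit edges and a center adjacent to four latent hubs, which carry $3,3,2,2$ leaves. For the completion, take the eight vertices of the unit cube as latent nodes. Attach the four groups of leaves to the four vertices of even parity, and use graph distances. Even vertices are at mutual distance two, so all observed distances are correct.

Coordinatewise majority gives branch points in the cube. By the pendant rule, every triplet has a cube vertex as branch point. The TBP loss, the data-fitting loss and the observed-center penalty therefore all vanish.

A minimum spanning tree uses only unit edges, so each odd vertex has degree at most three in it. Collapsing increases no degree, and it leaves the even vertices attached to their leaves. The result thus has no vertex of degree four without an adjacent leaf, whereas $T$ has one. □

### A.2 Proofs of Lemmas 4.3 and 4.4

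**Lemma 4.3.** Every path from $j$ to a subtree passes through the vertex of that subtree nearest to $j$. The subtree spanned by $1,\dots,j-1$ is the union of the paths $[u,w]$ with $u<w<j$. The expression minimized in (1) is the distance from $j$ to $[u,w]$, which proves (1).

Given a latent vertex $x$, let $j$ be the first index such that $1,\dots,j$ meet three branches at $x$. Then $x$ lies in the span of $1,\dots,j-1$, and the branch containing $j$ is disjoint from that span. Hence $x_j=x$. □

**Lemma 4.4.** We have $d_{ab}<\ell/2$ exactly when $\phi(a)=\phi(b)$. By Lemma 4.3, the classes correspond to the vertices of $T$. In $d^\circ$, a nonadjacent pair is longer by at least $\ell$ than each edge on its path. It remains strictly longer in $d$, so it belongs to no minimum spanning tree. □

**A comparison inequality.** For a feasible $d$, write $\Delta=d-d^\circ$. Suppose $x_j$ lies on the path between distinct observed vertices $h_1,h_2$. Then for every $a\in V\setminus\{m_j\}$ there is $h\in\{h_1,h_2\}\setminus\{a\}$ with
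$$\Delta_{am_j}\ge\Delta_{ah}-\Delta_{hm_j}.\tag{4}$$
Indeed, $h_1$ and $h_2$ do not share a branch at $x_j$, so $x_j\in[\phi(a),h]$ for one of them. If $a$ is one of the two, the other works. The slack $s_{m_j}(a,h)$ is then zero for $d^\circ$ and nonnegative for $d$. Subtracting gives (4).

**Lemma A.1 (Repair).** *If $d$ violates each constraint of (2) by at most $\nu$, then some feasible $d'$ satisfies $\|d'-d\|_\infty\le28\nu$. In particular, (2) is always feasible.*

*Proof.* Move each $d_{uv}$ to the nearest point of $I_{uv}$. Then reset $d_{vm_j}=d_{jv}-d_{jm_j}$ for $v<j$. Each entry moves by at most $2\nu$. The equalities now hold, and every slack is at least $-7\nu$.

Define $W$ to be $0$ on observed pairs and $4$ on pairs of slots, with
$$W_{om_j}=1\ \ (o<j),\qquad W_{jm_j}=-1,\qquad W_{om_j}=2\ \ (o>j).$$
The slacks of $W$ that appear in the equalities are zero. Every other slack between two observed nodes is at least $-1+2=1$. A slack between an observed node and a slot is at least $-1+4-2=1$, and one between two slots is $4$. Adding $7\nu W$ therefore gives a feasible point. Slot–slot entries have moved by $28\nu$, and all others by at most $14\nu$. □

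### A.3 Proof of Theorem 5.1

**Existence.** Put
$$g_j=\min_{u<w<j}\tfrac12(\widehat D_{ju}+\widehat D_{jw}-\widehat D_{uw}),\qquad e_j=g_j-d_{jm_j}.$$
For feasible $d$, the equalities give
$$d_{vm_j}=\widehat D_{jv}-g_j+e_j\qquad(v<j).\tag{5}$$
For a pair $u,w$ attaining $g_j$, the slack $s_{m_j}(u,w)$ equals $2e_j$. Hence $e_j\ge0$.

Distances between slots are nonnegative, since $2d_{mm'}=s_m(1,m')+s_{m'}(1,m)$. Summing $s_m(u,v)\ge0$ over observed pairs bounds $\sum_o d_{om}$ from below. So $\Phi$ is bounded below on a nonempty polyhedron and attains its minimum $\Phi^\star$.

**Shortest-route closure.** A *route* is a sequence of distinct nodes whose interior nodes are slots. For feasible $d$, the slack inequalities show by induction that any route from $a$ to $b$ has length at least $d_{ab}$. Call a matrix $c$ *admissible* if:

1. it equals $\widehat D$ on observed pairs and is nonnegative on pairs of slots;
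2. every route between distinct observed $u,v$ has $c$-length at least $\widehat D_{uv}$;
3. $c_{jm_j}+c_{m_jv}\le\widehat D_{jv}$ for all $j\ge3$ and $v<j$.

We claim that every admissible $c$ has $\Phi(c)\ge\Phi^\star$. Let $\bar c_{ab}$ be the shortest $c$-length of a route from $a$ to $b$. Then $\bar c\le c$, and $\bar c=\widehat D$ on observed pairs.

Concatenating routes from $a$ to a slot $m$ and from $m$ to $b\ne a$ gives a walk whose cycles contain only slots. These cycles have nonnegative length and can be deleted. So $\bar c$ satisfies the slack inequalities. For $v<j$,
$$\widehat D_{jv}\le\bar c_{jm_j}+\bar c_{m_jv}\le c_{jm_j}+c_{m_jv}\le\widehat D_{jv}.$$
Thus $\bar c$ is feasible and $\bar c_{jm_j}=c_{jm_j}$. It follows that $\Phi^\star\le\Phi(\bar c)\le\Phi(c)$.

From now on, let $d$ be $\gamma$-optimal.

**Step 1: $\sum_je_j\le2\gamma$.** Keep the observed block and set
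$$c_{om_j}=\begin{cases}d_{om_j}-e_j,&o<j,\\ d_{om_j}+e_j,&o\ge j,\end{cases}\qquad c_{m_im_j}=d_{m_im_j}+e_i+e_j.$$
Conditions 1 and 3 hold. For condition 2, a route through at least one slot is of one of three kinds.

- A route $u,m_j,w$ with $u,w<j$ has length $\widehat D_{ju}+\widehat D_{jw}-2g_j\ge\widehat D_{uw}$, by (5).
- A route $u,m_j,w$ with an endpoint at least $j$ is no shorter under $c$ than under $d$.
- A route with distinct first and last slots $m_i,m_j$ loses at most $e_i+e_j$ on its end edges, and gains at least that much on its slot–slot edges.

So $c$ is admissible. Each slot belongs to $2p-3$ pairs, and therefore
$$\Phi^\star\le\Phi(c)\le\Phi(d)-\big(1-(2p-3)\omega\big)\sum_je_j\le\Phi^\star+\gamma-\tfrac12\sum_je_j.$$

**Step 2: lower bounds.** By (1), $\Delta_{jm_j}\le g_j-d^\star_{jx_j}\le\frac32\delta$. Let $u,w$ attain $g_j$. By (5), (1) and $x_j\in[j,u]$,
$$
\begin{aligned}
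d_{um_j}-e_j&=\tfrac12(\widehat D_{ju}-\widehat D_{jw}+\widehat D_{uw})\\
&\le d^\star_{ju}-\tfrac12(d^\star_{ju}+d^\star_{jw}-d^\star_{uw})+\tfrac32\delta\\
&\le d^\star_{ux_j}+\tfrac32\delta.
\end{aligned}
$$
So $\Delta_{hm_j}\le\frac32\delta+e_j$ for both $h\in\{j,u\}$. Apply (4) with this pair, first to observed nodes and then to slots:
$$\Delta_{om_j}\ge-\tfrac52\delta-e_j,\qquad\Delta_{m_im_j}\ge-4\delta-e_i-e_j.\tag{6}$$
By Step 1, every entry of $\Delta$ is at least $-4\delta-2\gamma$.

**Step 3: upper bounds.** Observed entries of $\Delta$ are at most $\delta$, so fix a pair $\{a,b\}$ containing a slot. Consider all routes that join two distinct observed nodes $u,v$ and use the edge $ab$. Let $\sigma\ge0$ be the least excess of the $d$-length of such a route over $\widehat D_{uv}$. Put $\xi=\min\{\sigma,d_{ab}\}$ if $a,b$ are both slots, and $\xi=\sigma$ otherwise.

Lowering $d_{ab}$ by $\xi$ gives an admissible matrix. If $\{a,b\}=\{j,m_j\}$ for some $j$, the equalities force $\xi=0$. In every case, then, the cost falls by $\omega\xi$. Hence $\xi\le12p^2\gamma$.

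If $\xi=d_{ab}$, then $\Delta_{ab}\le12p^2\gamma$. Otherwise $\xi=\sigma$, and a route attaining $\sigma$ gives observed $u,v$ with
$$d_{ua}+d_{ab}+d_{bv}\le\widehat D_{uv}+12p^2\gamma.$$
Here $u=a$ if $a$ is observed, and $v=b$ if $b$ is observed. We also have $\widehat D_{uv}\le d^\circ_{ua}+d^\circ_{ab}+d^\circ_{bv}+\delta$. The first bound in (6) and Step 1 now give
$$\Delta_{ab}\le\delta+12p^2\gamma-\Delta_{ua}-\Delta_{bv}\le6\delta+(12p^2+2)\gamma\le6\delta+13p^2\gamma.\qquad\square$$

### A.4 Proof of Theorem 5.2

The matrix $d^\circ$ is feasible by Lemma 4.3. For any feasible $d$, put $\tau_j=\frac32\delta-\Delta_{jm_j}$ and $\tau=\sum_j\tau_j$. The equalities hold for both $d$ and $d^\circ$, so
$$\Delta_{jv}=\Delta_{jm_j}+\Delta_{vm_j}\qquad(v<j).\tag{7}$$
For $h\in\{u_j,w_j\}$ this gives $\Delta_{hm_j}\le\tau_j-\delta/2$. The slack $s_{m_j}(u_j,w_j)$ vanishes for $d^\circ$, so
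$$-\delta\le\Delta_{u_jw_j}\le\Delta_{u_jm_j}+\Delta_{w_jm_j}\le2\tau_j-\delta.$$
Hence $\tau_j\ge0$. By (4), each $a\ne m_j$ has some $h\in\{u_j,w_j\}\setminus\{a\}$ with
$$\Delta_{am_j}\ge\Delta_{ah}-\tau_j.\tag{8}$$

For $v<j$, (7) and (8) give $\Delta_{jv}\ge\Delta_{vh}-2\tau_j$ for some $h<j$. Also $\Delta_{12}\ge-\delta$, because $\{u_3,w_3\}=\{1,2\}$. Induction on $j$ gives $\Delta_{uv}\ge-\delta-2\sum_{i\le j}\tau_i$ for all $u,v\le j$. Applying (8) to observed nodes and then to slots shows that every entry of $\Delta$ is at least $-\delta-3\tau$.

Let $\mu=\max\{0,\max_{a,b}\Delta_{ab}\}$. There are at most $2p^2=1/(6\omega)$ pairs, so
$$\Phi(d)-\Phi(d^\circ)\ge\tau-\tfrac32(p-2)\delta+\omega\mu-\tfrac16(\delta+3\tau)\ge\tfrac12\tau+\omega\mu-\tfrac32p\delta.$$
Thus $\Phi$ is bounded below and a minimizer exists. For $\gamma$-optimal $d$, the left side is at most $\gamma$. Consequently $\mu\le18p^3\delta+12p^2\gamma$ and $\delta+3\tau\le(9p+1)\delta+6\gamma$, which together prove the bound. □

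### A.5 Proof of Theorem 5.3

Each penalty in (3) is a convex scalar function with 2-Lipschitz derivative, applied to a linear form in $d$. Stack these forms as the rows of a matrix $A$. Absolute row sums are at most 3. A pair lies in $2p-4$ triangles, and each triangle yields at most three slacks, each used at most twice. So absolute column sums are at most $6(2p-4)+1\le12p$. Therefore $\|A\|_2^2\le36p$, and $\nabla F_\lambda$ is Lipschitz with constant $\Lambda=72p\lambda$.

Convexity and smoothness give the standard one-step inequality, valid for any comparison point $z$:
$$F_\lambda(d^{(i+1)})-F_\lambda(z)\le\tfrac\Lambda2\big(\|d^{(i)}-z\|_2^2-\|d^{(i+1)}-z\|_2^2\big).$$
The values $F_\lambda(d^{(i)})$ are nonincreasing, and $F_\lambda(z)=\Phi(z)$. Summing over $i$ gives $F_\lambda(d^{(N)})\le\Phi(z)+\gamma/2$.

Let $\nu$ be the largest constraint violation of $d^{(N)}$, and take $d'$ from Lemma A.1. The coefficients of $\Phi$ have absolute sum at most $p$. By the choice of $\lambda$, we have $28p\nu\le\lambda\nu^2/2+\gamma/2$. Hence
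$$F_\lambda(d^{(N)})\ge\Phi(d')-28p\nu+\lambda\nu^2\ge\Phi(d')+\tfrac12\lambda\nu^2-\tfrac12\gamma.$$
It follows that $\Phi(d')-\Phi(z)+\lambda\nu^2/2\le\gamma$. So $d'$ is $\gamma$-optimal, and $\|d'-d^{(N)}\|_\infty\le28\nu\le\sqrt2\,\gamma/p\le\gamma$. □

### A.6 Proof of Lemma 5.4

We follow the TTI argument. It uses the Darmois–Skitovich theorem (Kagan et al., 1973): if two linear forms in finitely many independent variables are independent, then every variable with a nonzero coefficient in both is Gaussian.

**The root has score zero.** Let $t(a,b,c)=r$. Write $Y_u=\rho_{ur}Y_r+\eta_u$, where $\eta_r=0$ and otherwise $\eta_u$ depends only on noises in the branch at $r$ containing $u$. The terminals other than $r$ lie in distinct branches. Since $\rho_{ac}=\rho_{ar}\rho_{rc}$ and $\rho_{bc}=\rho_{br}\rho_{rc}$, we get $Z=\rho_{bc}\eta_a-\rho_{ac}\eta_b$. This is independent of $Y_c$.

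**Other vertices have positive score.** Let $x\neq r$, and choose an observed $a$ in the branch at $x$ containing $\mathrm{pa}(x)$. If $x$ is observed, put $b=c=x$. Otherwise choose observed $b,c$ in two different child branches. In both cases $t(a,b,c)=x$. The noise $\varepsilon_x$ enters $Y_b$ and $Y_c$ with nonzero coefficients and does not enter $Y_a$. Since $\rho_{ac}\ne0$, it enters both $Z$ and $Y_c$, which are therefore dependent. □

### A.7 Proof of Theorem 5.5

**(a)** Theorem 5.1 with $\delta=\gamma=0$ shows that $d^\circ$ is the only minimizer. By Lemma 4.3, $\phi$ maps onto the vertices of $T$, so identifying nodes at distance zero gives $d^\star$. Lemma 5.4 gives the root.

**(b)** The first claim follows from Theorem 5.1 with $\gamma=0$ and Lemma 4.4. For the second, Theorems 5.1 and 5.3 bound the error of the iterate by $6\delta+14p^2\gamma<\ell/2$. The number of steps is $O(p^3\gamma^{-2}\|d^{(0)}-z\|_2^2)$.

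**(c) Correlations.** Let $\sigma_u^2=\operatorname{Var}X_u$. Split the sample into disjoint pairs $(X,X')$. Estimate each covariance, including the variances, by a median of means of $\frac12(X_u-X_u')(X_v-X_v')$. This variable is unbiased and has variance at most $2K\sigma_u^2\sigma_v^2$.

From $n'$ independent copies with variance $s^2$, a median of means has error $O(s\sqrt{\log(1/\beta')/n'})$ with probability $1-\beta'$, once $n'$ exceeds a constant multiple of $\log(1/\beta')$ (Lugosi & Mendelson, 2019). Put $\zeta=C_1\sqrt{K\log(p/\beta)/n}$ for a large universal $C_1$. For $C$ large enough, $\zeta\le1$. A union bound and normalization give, with probability at least $1-\beta/2$,
$$|\widehat\rho_{uv}-\rho_{uv}|\le\zeta,\qquad|\sigma_u/\widehat\sigma_u-1|\le\zeta\qquad(u,v\in O).$$
We work on this event.

**Anchored program.** Take $\widehat D_{uv}=-\log|\widehat\rho_{uv}|$. The sample bound ensures $\zeta\le\ell\rho_{\min}/48$. Then $\delta\le2\zeta/\rho_{\min}\le\ell/24$, and (b) applies.

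**Interval program.** Here the sample bound ensures $\zeta\le\ell\theta^2/(1152p^3)$. Take
$$I_{uv}=\{s\in\mathbb R:\ |e^{-s}-|\widehat\rho_{uv}||\le\zeta\},$$
which contains $d^\star_{uv}$. Order $O$ by Prim's rule: start anywhere, and always append an unused variable having the largest $|\widehat\rho|$ with a used one. At each step some used–unused pair has $|\rho|\ge\theta$. So each $i\ge2$ has a predecessor $i'$ with $|\rho_{ii'}|\ge\theta-2\zeta\ge\theta/2$, that is, $d^\star_{ii'}\le R:=\log(2/\theta)$.

The span of $1,\dots,j-1$ is the union of the paths $[i,i']$ for $2\le i<j$. Let $[u_j,w_j]$ be one of them that contains $x_j$. Since $d^\star_{jx_j}\le d^\star_{jj'}\le R$, all distances within $\{j,u_j,w_j\}$ are at most $2R$. The corresponding absolute correlations are at least $\theta^2/4$, so the three intervals have length at most
$$\frac{2\zeta}{\theta^2/4-2\zeta}\le\frac{16\zeta}{\theta^2}=:\delta.$$
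Now $18p^3\delta\le\ell/4$. By Theorem 5.2 and Lemma 4.4, every minimizer has readout $T$. By Theorem 5.3, so does the gradient iterate with $\gamma=\ell/(60p^2)$.

**Root.** Define $\widehat H$ using sample averages and the estimates $\widehat\rho,\widehat\sigma$. The kernel is translation invariant, so in the analysis we may center the data at the true means. The map $\psi$ has norm one and is 1-Lipschitz.

With the true coefficients, the statistic is built from three averages of independent unit vectors in Hilbert spaces. Each has expected error at most $n^{-1/2}$. McDiarmid's inequality and a union bound over the $p^3$ triples make all these errors $O(\zeta)$, with probability at least $1-\beta/4$.

Substituting the estimated coefficients changes the statistic by at most twice the sample average of
$$\min\{4,\ 3\zeta(|Y_a|+|Y_b|+|Y_c|)\}.$$
This variable is bounded and has mean at most $9\zeta$. Hoeffding's inequality makes its average $O(\zeta)$ for all triples, with probability at least $1-\beta/4$.

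For $C$ large enough, every estimated score is therefore within $\kappa/3$ of its population value, and $r$ has the smallest estimated score. The total failure probability is at most $\beta$. □

**The lower bound on $\theta$.** Suppose the observed vertex nearest to $x$, counting edges, is $h\ge1$ edges away. Latent degrees are at least three, so at least $2^h$ vertices are exactly $h$ edges from $x$. They lead away from $x$ to distinct leaves, so $h\le\log_2p$.

Assign to each vertex such a nearest observed vertex. Adjacent vertices receive observed vertices at most $2\log_2p+1$ edges apart, and these pairs connect $O$. Hence $\theta\ge e^{-\ell_{\max}(2\log_2p+1)}$. □
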